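# The sample complexity of fast boosting, with and without adversarial bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

An iteration of AdaBoost can be made cheaper by partitioning the base classifiers into $M$ subsets and searching only a fraction $q$ of the subsets. These can be chosen at random or, following Busa-Fekete and Kégl, by an adversarial bandit. In this paper we ask how many *examples* the two schemes need in binary classification.

For a base class of VC dimension $V$ and edge $\rho$, full search is known to have test error $\tilde O(V/(\rho^2n))$. We show that the bandit keeps this rate while searching one subset per iteration, provided that it runs for $\tilde O(M/\rho^4)$ iterations. Random selection has rate $\tilde O(V/(q\rho^2n))$, and the factor $1/q$ is necessary for every schedule that ignores the data, even with exact base learners. This lower bound holds for $q\le1/4$, small $\rho$, $V\gtrsim\ln(M/\rho)$, $n\ge V/(q\rho^2)$, and any prescribed number of iterations of at least $\ln n/(q\rho^2)$.

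The gap also appears on simple data. Let the label be the majority of three out of $M$ uniform bits, and let one bit be examined per iteration. Then the bandit needs $O(\ln M)$ examples and random selection needs $\Theta(M)$. When $\ln M\ll n\ll M$, with high probability every iterate of random selection has error at least $1/2-o(1)$, for any fixed shrinkage.

## 1 Introduction

Most of the training time of AdaBoost (Freund & Schapire, 1997) goes into the search for base classifiers. LazyBoost (Escudero et al., 2000) shortens the search by examining a random sample of the features, as does column subsampling in XGBoost (Chen & Guestrin, 2016). Busa-Fekete and Kégl (2010) let an adversarial bandit decide where to search. They proved that the training error still reaches zero, and they measured test error against CPU time.

Suppose that time is not an issue, so that random selection may run as long as it likes. Does it then generalize as well as the bandit? We show that it does not, and we determine the worst-case loss up to a logarithmic factor.

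### 1.1 AdaBoost in brief

Let $D_n=\{(\mathbf x_i,y_i)\}_{i=1}^n$, $n\ge2$, be an i.i.d. sample from a distribution $P$ with labels $\pm1$. Let $\mathcal H$ be a set of $\pm1$-valued base classifiers with VC dimension at most $V$. The *edge* of $h$ under a probability vector $\mathbf w$ is $\sum_iw_iy_ih(\mathbf x_i)$.

AdaBoost starts from $f^{(0)}=0$. In iteration $t$ it uses the weights $w_i^{(t)}\propto\exp(-y_if^{(t-1)}(\mathbf x_i))$, obtains a classifier $h^{(t)}$ with edge $\gamma^{(t)}\ge0$, and sets

$$f^{(t)}=f^{(t-1)}+\alpha^{(t)}h^{(t)},\qquad \alpha^{(t)}=\operatorname{artanh}\gamma^{(t)}=\frac12\ln\frac{1+\gamma^{(t)}}{1-\gamma^{(t)}}.$$

If $\gamma^{(t)}=1$, it stops and returns $h^{(t)}$ alone. The *margin* of $f^{(T)}$ is $\min_iy_if^{(T)}(\mathbf x_i)/\sum_t\alpha^{(t)}$. The *test error* is $R(f)=P(yf(\mathbf x)<0)+\frac12P(f(\mathbf x)=0)$. Put

$$\Phi(\kappa)=\frac{\kappa\max\{1,\ln(n/\kappa)\}+\ln(e/\delta)}{n}.$$

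**Margin bound** (Høgsgaard, 2026, Theorem 1). *Fix $\theta\in(0,1]$. With probability at least $1-\delta$, every convex combination $f$ of base classifiers with margin at least $\theta$ satisfies $R(f)\le C\,\Phi(V/\theta^2)$, where $C$ is universal.*

If every edge is at least $\rho$, AdaBoost reaches a margin of order $\rho$ (Schapire et al., 1998). Its test error is then $O(\Phi(V/\rho^2))$, which is tight for worst-case weak learners (Høgsgaard et al., 2023). This is the rate against which we measure the accelerated versions.

### 1.2 Results and related work

We prove three results.

- **Upper bounds (Theorem 1).** After sufficiently many iterations, the algorithm of Busa-Fekete and Kégl has error $O(\Phi(V/\rho^2))$. Searching a random fraction $q$ of the subsets gives $O(\Phi(V/(q\rho^2)))$.
- **A matching lower bound (Theorem 2).** In the parameter range given in the abstract, every data-independent schedule has worst-case expected error $\Omega(V/(q\rho^2n))$.
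- **Decision stumps (Theorem 3).** Consider $M$ binary features, of which a fixed number are relevant and none is perfect, the rest being uniform noise. Drawing one feature per iteration gives an advantage of only $O(\sqrt{n/M}\ln(M/n))$ over guessing when $\ln M\ll n\ll M$. This holds simultaneously for all iterations.

Lu and Mazumder (2020) analyze the same random selection rules for gradient boosting, but their guarantees concern the training loss. Recent adaptive screening methods, such as that of Kuok et al. (2026), aim at training time. Tiomoko (2026) computes the test accuracy of boosting with subsampled linear learners on Gaussian mixtures, with dimension proportional to $n$. There the cost of subsampling is a variance term proportional to the learning rate. We know of no earlier sample complexity separation between random and bandit selection.

An intuition for Theorem 3 is that a random coordinate step resembles, on average, a gradient step. Gradient descent maximizes the Euclidean margin (Soudry et al., 2018), and rotation-invariant learners suffer from irrelevant features (Kivinen et al., 1997; Ng, 2004). Those lower bounds do not apply here. They hold even when the label equals a single feature, and random selection learns such a label from $O(\ln M)$ examples, since it stops as soon as it draws that feature. The main work in our proof is to show that line search cannot take many large steps when no feature is perfect.

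Section 2 treats general base classes, Section 3 treats stumps, and Section 4 concludes.

## 2 The statistical price of accelerating AdaBoost

### 2.1 The formal setup

Partition $\mathcal H$ into $M\ge2$ subsets $\mathcal H_1,\dots,\mathcal H_M$, each closed under negation. Let $\gamma_j(\mathbf w)$ be the largest edge in $\mathcal H_j$. A problem is *$\rho$-weakly learnable* if, for almost every sample, $\max_j\gamma_j(\mathbf w)\ge\rho$ for all $\mathbf w$. The best subset may depend on $\mathbf w$.

Iteration $t$ selects a nonempty set $J^{(t)}\subseteq\{1,\dots,M\}$. The base learner returns a classifier of largest edge in $\bigcup_{j\in J^{(t)}}\mathcal H_j$. For finite classes, ties are broken by position in a fixed list. We consider three kinds of selection, and write $q=m/M$.

- **Rand$(m)$** draws each $J^{(t)}$ independently and uniformly among the sets of size $m$.
- An **oblivious schedule** is any random sequence of sets of size at most $m$ that is independent of the sample, and whose law is fixed before the learning problem is chosen. Examples are Rand$(m)$ and cyclic search.
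- **AdaBoost.Exp3.P** (Busa-Fekete & Kégl, 2010) lets the bandit algorithm Exp3.P choose one index $j^{(t)}$. The reward of arm $j$ is

$$r_j^{(t)}=\min\Big(1,\,-\ln\sqrt{1-\gamma_j(\mathbf w^{(t)})^2}\Big).$$

When tuned for $T$ and $\delta$, Exp3.P guarantees with probability at least $1-\delta$ that

$$\max_j\sum_{t=1}^Tr_j^{(t)}-\sum_{t=1}^Tr^{(t)}_{j^{(t)}}\le4\sqrt{MT\ln\tfrac{MT}\delta}+4\sqrt{\tfrac53MT\ln M}+8\ln\tfrac{MT}\delta. \tag{1}$$

See Auer et al. (2002), and Cesa-Bianchi and Lugosi (2006, Chapter 6) for rewards that depend on earlier choices. Only the order of this bound matters below.

We also use Ville's maximal inequality for nonnegative supermartingales. If $\mathbb E[e^{\xi_t}\mid\text{past}]\le e^b$ for all $t$, then with probability at least $1-\delta$,

$$\sum_{t\le T}\xi_t\le bT+\ln(1/\delta)\quad\text{for all }T. \tag{2}$$

On $[0,1]$ we have $e^{-x}\le1-x/2$ and $e^x\le1+2x$. So for $\xi_t\in[0,1]$, each of the following holds for all $T$ with probability at least $1-\delta$:

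$$\begin{aligned}\textstyle\sum_{t\le T}\xi_t&\ge\mu T/2-\ln(1/\delta)&&\text{if all conditional means are at least }\mu,\\ \textstyle\sum_{t\le T}\xi_t&\le2\mu T+\ln(1/\delta)&&\text{if all conditional means are at most }\mu.\end{aligned} \tag{3}$$

### 2.2 From rewards to margins

The reward was designed to measure the decrease of the training loss. Its average also controls the margin, by a variant of the usual margin analysis of AdaBoost.

Let $\ell^{(t)}=-\ln\sqrt{1-(\gamma^{(t)})^2}\ge(\gamma^{(t)})^2/2$ and $L=\sum_{t\le T}\ell^{(t)}$. The standard identity $\frac1n\sum_i\exp(-y_if^{(T)}(\mathbf x_i))=e^{-L}$ gives

$$y_if^{(T)}(\mathbf x_i)\ge L-\ln n\quad\text{for all }i. \tag{4}$$

Moreover, $\alpha^{(t)}=\ell^{(t)}+\ln(1+\gamma^{(t)})\le\ell^{(t)}+\sqrt{2\ell^{(t)}}$. By Cauchy–Schwarz, every set $I$ of iterations satisfies

$$\sum_{t\in I}\alpha^{(t)}\le L+\sqrt{2|I|L}. \tag{5}$$

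**Lemma 1.** *If $0<g\le1$ and $L\ge\max(Tg^2/2,\ 2\ln n)$, then $f^{(T)}$ has margin at least $g/6$.*

*Proof.* The numerator of the margin is at least $L/2$ by (4). The denominator is at most $L+2L/g\le3L/g$ by (5). ∎

### 2.3 Generalization of AdaBoost.Exp3.P and Rand

**Theorem 1.** *There is a universal constant $C$ such that, on a $\rho$-weakly learnable problem, each of the following holds with probability at least $1-\delta$.*

*(a) If $T\ge C\big(M\rho^{-4}\ln\frac M{\rho\delta}+\rho^{-2}\ln n\big)$, then AdaBoost.Exp3.P, tuned for $T$ and $\delta/2$, has margin at least $\rho/9$ and*

$$R(f^{(T)})\le C\,\Phi\big(V/\rho^2\big).$$

*(b) If $T\ge16\ln(2n/\delta)/(q\rho^2)$, then Rand$(m)$ has margin at least $\rho\sqrt q/12$ and*

$$R(f^{(T)})\le C\,\Phi\big(V/(q\rho^2)\big).$$

*Proof.* By the margin bound, it suffices to establish each margin with probability at least $1-\delta/2$. A run that meets an edge of 1 returns a classifier with margin 1. When applying (1) and (3), we treat all later edges of such a run as 1.

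(a) Apply weak learnability to the average weighting $\frac1T\sum_t\mathbf w^{(t)}$. Some classifier, say in $\mathcal H_j$, has edge at least $\rho$ there. Its edge is linear in the weights, so $\sum_t\gamma_j(\mathbf w^{(t)})\ge\rho T$. This is the averaging step of Freund and Schapire (1996). Hence

$$\sum_tr_j^{(t)}\ge\frac12\sum_t\gamma_j(\mathbf w^{(t)})^2\ge\frac{T\rho^2}2.$$

For the stated $T$, the regret in (1) is at most $T\rho^2/4$. Therefore $L\ge\sum_tr^{(t)}_{j^{(t)}}\ge T\rho^2/4\ge2\ln n$, and Lemma 1 applies with $g=\rho/\sqrt2$.

(b) In each iteration a subset with edge at least $\rho$ is searched with conditional probability at least $q$. By (3),

$$\sum_t(\gamma^{(t)})^2\ge Tq\rho^2/2-\ln(2/\delta)\ge Tq\rho^2/4.$$

Thus $L\ge Tq\rho^2/8\ge2\ln n$, and Lemma 1 applies with $g=\rho\sqrt q/2$. ∎

### 2.4 A lower bound for all oblivious schedules

**Theorem 2.** *There are universal constants $c,C>0$ with the following property. Let $q=m/M\le1/4$ and $0<\rho\le c$, and let $V,n,T$ be integers with*

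$$V\ge C\ln\frac M\rho,\qquad n\ge\frac V{q\rho^2},\qquad T\ge\frac{\ln n}{q\rho^2}.$$

*For every oblivious schedule there is a $\rho$-weakly learnable problem, with $|\mathcal H|\le2^V$ and $M$ subsets of equal size, on which*

$$\mathbb E\,R(f^{(T)})\ge c\,\frac V{q\rho^2n}.$$

*In this problem a single subset has edge at least $\rho$ under every weighting.*

For $m=1$ and $n=\lceil MV/\rho^2\rceil$, the schedule thus has constant expected error. On the same problem, Theorem 1(a) gives the bandit an error of $O(\ln M/M)$ at any fixed confidence. Both algorithms may be given the same large $T$.

In the construction, $M-1$ subsets have no correlation with the label. They fit the sample with edges much smaller than $\rho$ when $q$ is small, but they are searched so often that they dominate the vote. The use of one heavy point and many rare points comes from Ehrenfeucht et al. (1989). Random base classes were used in boosting lower bounds by Grønlund et al. (2019) and Høgsgaard et al. (2023). Property (E4) below is a variant of known facts about random polytopes (Litvak et al., 2005).

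*Proof.* **Step 1: a random problem.** Let $g=1000\rho\sqrt q$, let $N$ be the largest even integer not exceeding $V/(100g^2)$, and let $K=\lceil e^{V/4}\rceil$. For small $c$ and large $C$, the integer $V$ is as large as we wish, $\rho\le1/200$, $g\le1/2$, and

$$\frac V{200g^2}\le N\le n,\qquad N\ge\max\Big(100V,\frac1\rho,\frac{20}g\Big),\qquad \max(N+1,M,\rho^{-2})\le e^{V/100}.$$

The domain is $\{0,1,\dots,N\}$. Each *rare* point $1,\dots,N$ has probability $1/(8n)$, and the point $0$ has the remaining probability. All labels are $+1$. (Balanced labels are obtained by appending a uniform sign to each point and multiplying the label and every classifier by that sign. No edge or error changes.)

Let $T_j$ be the number of iterations with $j\in J^{(t)}$. Since $\sum_jT_j\le mT$, there is an index $j^*$ with $\mathbb ET_{j^*}\le qT$. Choose an even integer $b\in[2\rho N,4\rho N]$.

Each subset consists of $K$ independently drawn *listed* classifiers and their negations. A listed classifier equals $+1$ at $0$. On the rare points it is uniform among the sign vectors with sum $b$ if it belongs to $\mathcal H_{j^*}$, and with sum $0$ otherwise. Thus $|\mathcal H|=2MK\le2^V$. Additional points of probability zero make all classifiers distinct.

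Let $\mathcal W$ be the event that the average of the listed classifiers of $\mathcal H_{j^*}$ is at least $\rho$ at each of $0,\dots,N$. On $\mathcal W$, this subset has edge at least $\rho$ under every weighting. By Hoeffding's inequality,

$$\Pr(\mathcal W^c)\le Ne^{-K\rho^2/2}\le1/100.$$

**Step 2: the useless subsets fit the sample.** Let $S$ be the set of rare points in the sample, let $s=|S|$, and let $U$ be the set of the other rare points. Let $\mathcal E$ be the event that the following all hold.

- (E1) $T_{j^*}\le2qT$.
- (E2) $N/10\le s\le N/4$.
- (E3) No listed classifier is constant on $S$.
- (E4) For every $j\ne j^*$ and every probability vector $\mathbf w$ on $S$, some listed $h\in\mathcal H_j$ has $\sum_{x\in S}w_xh(x)\ge g$.

We claim that $\Pr(\mathcal E)\ge1/3$. Property (E1) has probability at least $1/2$ by Markov's inequality. Each rare point is sampled with probability between $1-e^{-1/8}>0.11$ and $1/8$, and these events are negatively correlated. By Chebyshev's inequality, (E2) fails with probability $O(1/N)$.

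Now fix $S$ satisfying (E2). Property (E3) fails with probability at most $2^V(3/4)^{N/10}\le2^V(3/4)^{10V}$.

For (E4), choose $b'\in[gs,2gs]$ with the parity of $s$. This is possible because $gs\ge2$. The entropy bound $\binom a{(a+d)/2}\ge2^ae^{-d^2/a}/(a+1)$ shows that a listed classifier outside $\mathcal H_{j^*}$ has sum $b'$ on $S$ with probability

$$\frac{\binom s{(s+b')/2}\binom{N-s}{(N-s-b')/2}}{\binom N{N/2}}\ge\frac{e^{-2b'^2/s}}{(N+1)^2}\ge\frac{e^{-2g^2N}}{(N+1)^2}\ge e^{-V/25}.$$

Given this sum, the law of its restriction to $S$ is invariant under cyclic shifts. For any fixed $\mathbf w$, the average of $\sum_xw_xh(x)$ over the $s$ shifts is $b'/s\ge g$, so at least one shift reaches $g$. Consequently

$$\Pr\Big(\sum_{x\in S}w_xh(x)\ge g\Big)\ge\frac{e^{-V/25}}s\ge p:=e^{-V/20}.$$

The halfspaces $\{\mathbf z\in\mathbb R^S:\langle\mathbf w,\mathbf z\rangle\ge g\}$ have VC dimension at most $s+1$. By the $\varepsilon$-net theorem (Blumer et al., 1989), $O\big(p^{-1}((s+1)\ln(2/p)+V)\big)$ independent draws meet all such halfspaces of probability at least $p$, except with probability $e^{-V}$. This number of draws is less than $K$. So (E4) fails with probability at most $Me^{-V}$, and the claim follows.

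**Step 3: the vote on the unseen points is negative on average.** Assume $\mathcal E$ and write $f=f^{(T)}$. By (E3), no edge equals 1. At least $T/2$ iterations avoid $j^*$. Each of them has edge at least $g$, by (E4) and because listed classifiers are correct at $0$. Hence

$$L\ge Tg^2/4=500^2q\rho^2T\ge2\ln n.$$

By (4) and (E2), $\sum_{x\in S}f(x)\ge NL/20$.

Only classifiers from $\mathcal H_{j^*}$ contribute to the sum of $f$ over all rare points. By (5) and (E1), their coefficients total at most $L+\sqrt{4qTL}\le L+L/(250\rho)$. Therefore

$$\sum_{x=1}^Nf(x)\le4\rho N\Big(L+\frac L{250\rho}\Big)\le0.036\,NL.$$

Subtracting the two estimates gives $\sum_{x\in U}f(x)<0$.

**Step 4: many unseen points are misclassified.** Condition on the schedule, the sample, and the values of the listed classifiers on $S$. These data determine whether $\mathcal E$ holds. They also determine the whole run, and so the coefficients in the expansion $f=\sum_ha_hh$ over listed classifiers.

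Suppose that $\mathcal E$ holds, and fix $x\in U$. The signs $h(x)$ are conditionally independent. Their means are $\mu_h=|U|^{-1}\sum_{x'\in U}h(x')$, which are fixed by the conditioning and satisfy $|\mu_h|\le(b+s)/(N-s)\le1/2$. By Step 3, the conditional mean of $f(x)$ is negative.

Each $\xi_h=h(x)-\mu_h$ has $|\xi_h|\le3/2$ and $\mathbb E\xi_h^2\ge3/4$, so $\mathbb E\xi_h^4\le3(\mathbb E\xi_h^2)^2$. By independence, $\zeta=\sum_ha_h\xi_h$ also satisfies $\mathbb E\zeta^4\le3(\mathbb E\zeta^2)^2$. Hölder's inequality then gives $(\mathbb E|\zeta|)^2\ge\mathbb E\zeta^2/3$. Since $\zeta$ is centered,

$$\frac{\mathbb E\zeta^2}{12}\le\big(\mathbb E\max(0,-\zeta)\big)^2\le\mathbb E\zeta^2\cdot\Pr(\zeta<0).$$

Thus $f(x)<0$ with conditional probability at least $1/12$. This is also true if $\zeta$ vanishes identically.

Let $Y=|\{x\in U:f(x)<0\}|/N\in[0,1]$. Removing the conditioning, $\mathbb EY\ge\frac13\cdot\frac34\cdot\frac1{12}=\frac1{48}$, and so $\mathbb E[Y\mathbb I_{\mathcal W}]\ge1/100$. Some realization of the listed classifiers therefore lies in $\mathcal W$ and gives $Y$ a conditional mean of at least $1/100$. For this base class,

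$$\mathbb ER(f)\ge\frac N{800n}\ge c\,\frac V{q\rho^2n}.\qquad∎$$

## 3 Decision stumps on synthetic data

The problem in Theorem 2 depends on $n$ and $T$. We now turn to fixed data with a few useful features and many useless ones, in the spirit of the synthetic experiments of Busa-Fekete and Kégl.

### 3.1 The data and the result

Let $\mathbf x\in\{-1,1\}^M$. The first $k\ge1$ features and the label have a fixed joint law $Q$ with

$$0<Q(x^{(j)}=y)<1\qquad(j\le k). \tag{6}$$

Label noise is allowed. The other features are independent uniform signs, independent of $(x^{(1)},\dots,x^{(k)},y)$. Each subset holds the two nonconstant stumps on one feature: $\mathcal H_j=\{\pm x^{(j)}\}$.

We run Rand$(1)$ with a shrinkage parameter $\nu\in(0,1]$, so that $\alpha^{(t)}=\nu\operatorname{artanh}\gamma^{(t)}$. The choice $\nu=1$ is the algorithm of Section 2.

**Theorem 3.** *For every $Q$ satisfying (6), every $\nu\in(0,1]$ and every $\delta\in(0,1)$, there is a constant $C$ with the following property. If $C\ln M\le n\le M/C$, then with probability at least $1-\delta$,*

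$$R(f^{(T)})\ge\frac12-C\sqrt{\frac nM}\,\ln\frac Mn\qquad\text{simultaneously for all }T\ge1.$$

In particular, the bound applies to a stopping rule that knows the test error of every iterate.

For a fixed $\varepsilon\in(0,1/2)$, define the *sample complexity* as the least $n_0$ such that, for every $n\ge n_0$ and a suitable $T$, the error is at most $\varepsilon$ with probability at least $3/4$.

**Corollary 1.** *Let $\mathbf x$ be uniform on $\{-1,1\}^M$, let $y=\operatorname{sign}(x^{(1)}+x^{(2)}+x^{(3)})$, and use no shrinkage. AdaBoost.Exp3.P has sample complexity $O(\ln M)$, attained with $O(M\ln M)$ iterations. Rand$(1)$ has sample complexity $\Theta(M)$.*

*Proof.* The average of the first three features has margin at least $1/3$, so we may take $\rho=1/3$ and $V\le\log_2(2M)$. Theorem 1(a) gives the first claim.

Each relevant feature agrees with $y$ with probability $3/4$. So Theorem 3, with $n$ a small multiple of $M$, gives the lower bound for Rand$(1)$. For the upper bound, Theorem 1(b) shows that Rand$(1)$ finds a linear classifier consistent with the sample. Such classifiers have VC dimension $M$, so $O(M)$ examples suffice (Blumer et al., 1989). ∎

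### 3.2 Properties of the sample

In the rest of this section, $\lesssim$ hides constants that depend only on $Q,\nu,\delta$. We assume that $n/\ln M$ and $M/n$ are sufficiently large, and we put $\delta'=\delta/10$. Vector norms are Euclidean. Define

$$\mathbf u_j=(y_ix_i^{(j)})_{i=1}^n,\qquad\bar u_j=\frac1n\sum_iu_{j,i},\qquad G=\frac1{M-k}\sum_{j>k}\mathbf u_j\mathbf u_j^\top.$$

The vectors $\mathbf u_j$ with $j>k$ are independent and uniform on $\{-1,1\}^n$. With probability at least $1-\delta/2$, the following hold for some $\beta=\beta(Q)>0$ and a universal $C_0$.

- (S1) Every $\mathbf u_j$ has at least $\beta n$ entries of each sign.
- (S2) $|\bar u_j|\le2\sqrt{\ln M/n}$ for all $j>k$.
- (S3) $\|G-I\|_{\rm op}\le\eta:=C_0\sqrt{n/M}\le1/2$.

The first two follow from (6), Hoeffding's inequality and a union bound. The third is the standard covariance estimate for sub-Gaussian vectors, and it fails with probability at most $2e^{-n}$ (Vershynin, 2018, Theorem 4.6.1).

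Fix such a sample. From now on only the feature choices are random. It is convenient to use signed edges and coefficients. If feature $j$ is drawn at weights $\mathbf w$, write

$$\mathbf u=\mathbf u_j,\qquad\gamma=\langle\mathbf w,\mathbf u\rangle,\qquad\alpha=\nu\operatorname{artanh}\gamma,\qquad w_i'=w_ie^{-\alpha u_i}/Z,$$

where $Z$ normalizes the new weights. By (S1), $|\gamma|<1$. For a uniform $j$ and any $\mathbf v\in[0,1]^n$, (S3) and $M-k\ge M/2$ give

$$\mathbb E\gamma^2\ge\frac{\|\mathbf w\|^2}4\ge\frac1{4n},\qquad \mathbb E\big[\gamma\langle\mathbf u,\mathbf v\rangle\big]\le\frac{kn}M+\langle\mathbf w,\mathbf v\rangle+\eta\|\mathbf w\|\|\mathbf v\|. \tag{7}$$

### 3.3 Large coefficients are rare

Relevant features are drawn in only about $kT/M$ iterations. They could still dominate the vote, because the coefficients of AdaBoost are unbounded. The next lemma excludes this.

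**Lemma 2.** *Let $\Lambda=\frac1{2\beta}\big(2+\ln(2+\frac M{\beta n})\big)$. With probability at least $1-\delta'$,*

$$\sum_{t\le T}\big(|\alpha^{(t)}|-\Lambda\big)_+\lesssim1+\frac TM\qquad\text{for all }T.$$

*Proof.* We use the potential

$$\Psi(\mathbf w)=\sum_{i=1}^n\ln\Big(1+\frac1{Mw_i}\Big)\ge0,$$

which measures how far the weights have fallen below $1/M$. Initially $\Psi\le n$. We show that it can grow only slowly, and that a large step reduces it sharply.

For one iteration, put $v_i=1/(1+Mw_i)$ and $z_i=w_i/w_i'=\sum_lw_le^{\alpha(u_i-u_l)}$. Then

$$\Delta\Psi=\sum_i\ln\frac{Mw_i+z_i}{Mw_i+1}=\sum_i\ln\big(1+v_i(z_i-1)\big). \tag{8}$$

*A bound for all steps.* As a function of $\nu$, the ratio $z_i$ is convex. It equals $1$ at $\nu=0$ and $1+\gamma u_i$ at $\nu=1$. Hence $z_i\le1+\nu\gamma u_i$. Since $\ln(1+x)\le x-x^2/4$ on $(-1,1]$,

$$\Delta\Psi\le X:=\nu\gamma\langle\mathbf u,\mathbf v\rangle-\tfrac14\nu^2\gamma^2\|\mathbf v\|^2,\qquad|X|\le2n. \tag{9}$$

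*A bound for large steps.* After changing the signs of $\mathbf u,\gamma,\alpha$ if necessary, assume $\gamma\ge0$. The set $A=\{i:u_i=-1\}$ has at least $\beta n$ elements. Its weight is

$$W=\frac{1-\gamma}2=\frac1{1+e^{2\alpha/\nu}}\le e^{-2\alpha}.$$

For $i\in A$ we have $z_i=W+(1-W)e^{-2\alpha}\le2e^{-2\alpha}$, so the corresponding term of (8) is at most $\ln(Mw_i+2e^{-2\alpha})$. Every other term is at most $\ln2$. By Jensen's inequality,

$$\Delta\Psi\le(n-|A|)\ln2+|A|\ln\Big(\frac{MW}{|A|}+2e^{-2\alpha}\Big)\le n\ln\Big(2+\frac M{\beta n}\Big)-2\beta n|\alpha|.$$

The right side equals $-2n-2\beta n(|\alpha|-\Lambda)$. Together with (9), this gives in all cases

$$\Delta\Psi\le X-2\beta n\big(|\alpha|-\Lambda\big)_+. \tag{10}$$

*The growth of $\sum_tX^{(t)}$.* Condition on the past, and let $\Gamma=\nu^2\|\mathbf v\|^2\,\mathbb E\gamma^2$. We have $\langle\mathbf w,\mathbf v\rangle\le n/M$, and (7) gives $\nu\|\mathbf w\|\|\mathbf v\|\le2\sqrt\Gamma$. Therefore, again by (7),

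$$\mathbb EX\le(k+1)\frac nM+2\eta\sqrt\Gamma-\frac\Gamma4.$$

The inequalities $\langle\mathbf u,\mathbf v\rangle^2\le n\|\mathbf v\|^2$ and $\nu^2\gamma^2\|\mathbf v\|^2\le n$ give $\mathbb EX^2\le3n\Gamma$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we obtain

$$\mathbb Ee^{X/(24n)}\le1+\frac1{24n}\Big((k+1)\frac nM+2\eta\sqrt\Gamma-\frac\Gamma8\Big)\le\exp\Big(\frac{k+1+8C_0^2}{24M}\Big),$$

because $2\eta\sqrt\Gamma-\Gamma/8\le8\eta^2$. By (2), with probability at least $1-\delta'$ we have $\sum_{t\le T}X^{(t)}\lesssim n(1+T/M)$ for all $T$. Summing (10) over $t\le T$ proves the lemma. ∎

### 3.4 Proof of Theorem 3

Let $T_0=\delta'M/k$. With probability at least $1-\delta'$, no relevant feature is drawn up to time $T_0$. On this event, $yf^{(T)}(\mathbf x)$ is symmetric on a test point for every $T\le T_0$, so $R(f^{(T)})=1/2$.

For $T>T_0$ write $\tau=T/M$, so that $1\lesssim\tau$. By Lemma 2, (3) and (7), each of the following holds for all $T>T_0$ with probability at least $1-\delta'$.

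1. $\sum_{t\le T}(|\alpha^{(t)}|-\Lambda)_+\lesssim\tau$.
2. Relevant features are drawn at most $2k\tau+\ln(1/\delta')\lesssim\tau$ times.
3. Every feature is drawn at most $2\tau+\ln(M/\delta')\lesssim\tau\ln M$ times.
4. $\sum_{t\le T}(\gamma^{(t)})^2\ge T/(8n)-\ln(1/\delta')\ge T/(16n)$.

The last inequality holds because $T_0/n$ is large. The total failure probability, including that of the sample, is at most $\delta/2+5\delta'=\delta$. Assume that nothing fails, fix $T>T_0$, and write $f^{(T)}(\mathbf x)=\sum_ja_jx^{(j)}$.

**The relevant coefficients are small.** By items 1–3, there is a constant $C_1$ such that $\lambda=C_1\tau\ln(M/n)$ satisfies

$$\sum_{j\le k}|a_j|\le\lambda,\qquad\max_j|a_j|\le\lambda\ln M. \tag{11}$$

**The irrelevant features do the fitting.** In each iteration, $\ln Z$ is convex in $\nu$. It vanishes at $\nu=0$ and equals $\ln\sqrt{1-\gamma^2}$ at $\nu=1$. So $\ln Z\le-\nu\gamma^2/2$. The average exponential loss equals $\prod_tZ^{(t)}$. Jensen's inequality and item 4 therefore give

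$$\sum_ja_j\bar u_j=\frac1n\sum_iy_if^{(T)}(\mathbf x_i)\ge-\sum_t\ln Z^{(t)}\ge\frac{\nu\tau M}{32n}.$$

The relevant features contribute at most $\lambda$ to the left side. Since $M/n$ is large,

$$\sum_{j>k}a_j\bar u_j\ge\frac{\nu\tau M}{64n}. \tag{12}$$

**Their contribution is spread over many features.** Define

$$\sigma^2=\sum_{j>k}\min\Big(1,\frac{a_j^2}{\lambda^2}\Big),\qquad B=\frac{\sqrt{M/n}}{\ln(M/n)}.$$

By (S3), $\sum_{j>k}\bar u_j^2\le2M/n$. So the terms of (12) with $|a_j|\le\lambda$ total at most $\lambda\sigma\sqrt{2M/n}$.

There are at most $\sigma^2$ other terms. By (11) and (S2), each is at most $2\lambda(\ln M)^{3/2}/\sqrt n$. We have $(\ln M)^{3/2}/\sqrt n\lesssim\ln(M/n)$. Indeed, the left side is bounded when $n\ge\sqrt M$, and it is at most $\ln M\le2\ln(M/n)$ when $\ln M\le n\le\sqrt M$.

Dividing (12) by $\lambda\ln(M/n)$ now gives $B^2\lesssim\sigma B+\sigma^2$. Hence $B\lesssim\sigma$.

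**On a test point they are noise.** The products $yx^{(j)}$ with $j>k$ are independent uniform signs. Let $\zeta=\sum_{j>k}a_j\,yx^{(j)}$. We claim that $P(|\zeta|\le\lambda)\lesssim1/\sigma$.

If at least $\sigma^2/2$ of these coefficients exceed $\lambda$ in absolute value, we use the Littlewood–Offord inequality (Erdős, 1945). It states that a randomly signed sum of $d$ such terms lies in a given interval of length $2\lambda$ with probability $O(d^{-1/2})$. Otherwise, the terms with $|a_j|\le\lambda$ have total variance at least $\sigma^2\lambda^2/2$. The Berry–Esseen theorem then gives every such interval a probability of $O(1/\sigma)$. In either case the claim follows by conditioning on the remaining terms.

By (11), the test point is misclassified whenever $\zeta<-\lambda$. Since $\zeta$ is symmetric,

$$R(f^{(T)})\ge\frac12-\frac12P(|\zeta|\le\lambda)\ge\frac12-\frac CB.\qquad∎$$

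## 4 Concluding remarks

The bandit was introduced to save time, and our results show that it also saves examples relative to random selection. A classifier with a small edge $\gamma$ earns a reward of about $\gamma^2/2$ but enters the vote with a coefficient of about $\gamma$. Iterations spent on poor subsets can therefore dilute the margin, and low regret limits this dilution.

Both lower bounds concern algorithms that keep every classifier returned by the base learner. They do not cover variants that discard small edges or refit the coefficients. The horizon in Theorem 1(a) comes directly from (1), and we make no claim that it is optimal.

Theorems 1(b) and 2 differ, at fixed confidence, by a factor logarithmic in $q\rho^2n/V$. We do not know whether that factor is necessary with exact base learners. It also remains open to extend Theorem 3 to several features per iteration and to thresholds on real-valued features.
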